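\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title[The capacity of the sparse BEG model]{A short proof of the sharp capacity
bound for the sparse Blume-Emery-Griffiths model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Heusel and L\"owe determined the exact storage capacity of the
Blume-Emery-Griffiths (BEG) associative memory for patterns with about $\log N$
active neurons out of $N$. We give a short, elementary proof of their theorem,
sharpness included. The retrieval dynamics is rewritten as a majority vote with a
quorum. Both directions of the theorem then follow from one estimate for the
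tails of a Binomial distribution.
\end{abstract}

\maketitle

\section{Introduction}

The Hopfield model \cite{Hop} on $N$ neurons stores of the order of $N/\log N$
random patterns, if a stored pattern is required to be a fixed point of the
dynamics \cite{MPRV}. Memories designed for sparse patterns, such as those of
Willshaw et al.\ \cite{WBL}, Amari \cite{Am}, and Gripon and Berrou \cite{GB},
hold many more. For about $\log N$ active neurons per pattern, Gripon, Heusel,
L\"owe and Vermet \cite{GHLV} proved capacities of order $N^2/\log(N)^2$ in these
models. Versions with higher-order interactions were recently studied by L\"owe
and Vermet \cite{LV26}.

The Blume-Emery-Griffiths (BEG) network stores patterns from $\{-1,0,+1\}^N$. It
was analysed in \cite{LV05} for an activity that does not depend on $N$. Heusel
and L\"owe \cite{HL} adapted it to the activity $\log(N)/N$ by adding a threshold
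$\gamma\log N$. Their main result, \cite[Theorem 4.1]{HL}, gives for each
$0<\gamma<2$ the critical value of $\alpha$ at which a given one of
$\alpha N^2/\log(N)^2$ stored patterns ceases to be stable.

The only proof of this result that we know of is the original one. For
stability, it expands and optimizes moment generating functions for three kinds
of error, one of which splits into three cases. For sharpness, it sorts the
patterns by their overlap with the given one, controls five auxiliary counts,
and applies Le Cam's Poisson approximation. It concludes with Cram\'er's theorem
for a perturbed compound Poisson law and a limit of Legendre transforms.

The purpose of this note is to show that these steps can be avoided. We count the
positive and the negative summands of the local field separately, and call them
votes. The quantity that the dynamics compares with the threshold is then, up to
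negligible errors, twice the larger count minus a constant. Given the spins of
the neuron in question, the noise in each count is exactly Binomial, so stability
is a union bound. For sharpness we keep only one vote from each pattern. This
bounds the counts at the inactive neurons from below by conditionally independent
Binomial variables, and leaves the mean asymptotically unchanged.

Some ingredients are taken from earlier work. Combining exponential estimates
with a union bound is the standard method of \cite{MPRV,GHLV,HL}. Conditioning on
how often a neuron is used is classical for the Willshaw model, see \cite{BW}.
Together with the expansion of the couplings $K_{ij}$ below, it also appears, for
unsigned counts, in the treatment of the model without threshold in
\cite[Section 3]{HL}. The conditioning that makes the inactive neurons
independent is the one from \cite[Section 4]{HL}. What we add is the
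decomposition by sign, the selection of one vote per pattern, and a simple
argument that excludes a vanishing local field.

Section 2 recalls the model. In Section 3 we rewrite the dynamics and estimate
the numbers of votes. Section 4 contains the theorem and its proof, followed by
the cases $\gamma=0$ and $\gamma>2$. No result from the papers above is used.

\section{The Setup}

Fix $\alpha>0$ and $\gamma\ge0$, and put
\[
p=\frac{\log N}{N},\qquad
M=\Big\lfloor\frac{\alpha N^2}{\log(N)^2}\Big\rfloor,
\]
so that $Mp^2\to\alpha$. The patterns $\xi^1,\dots,\xi^M\in\{-1,0,+1\}^N$ have
independent entries with
\[
\P(\xi_i^\mu=1)=\P(\xi_i^\mu=-1)=\frac p2,\qquad \P(\xi_i^\mu=0)=1-p.
\]
Neuron $i$ is active in $\xi^\mu$ if $\xi_i^\mu\neq0$. The patterns determine the
couplings
\[
J_{ij}=\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1{(1-p)^2}\sum_{\mu=1}^M
\big((\xi_i^\mu)^2-p\big)\big((\xi_j^\mu)^2-p\big).
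\]
A configuration $\sigma\in\{-1,0,+1\}^N$ creates the fields
$S_i(\sigma)=\sum_{j\ne i}J_{ij}\sigma_j$ and
$\theta_i(\sigma)=\sum_{j\ne i}K_{ij}\sigma_j^2$, and neuron $i$ is updated to
\begin{equation}\label{dyn}
T_i(\sigma)=\sgn\big(S_i(\sigma)\big)\,
\Theta\big(|S_i(\sigma)|+\theta_i(\sigma)-\gamma\log N\big),
\end{equation}
where $\Theta$ is the indicator function of $[0,\infty)$. Our arguments hold
under any convention for $\sgn(0)$. A pattern $\xi^\mu$ is \emph{stable} if
$T_i(\xi^\mu)=\xi_i^\mu$ for all $i$. ``With high probability'' means with
probability tending to $1$ as $N\to\infty$.

By symmetry it is enough to study $\xi^1$. Let $A$ be the set of its active
neurons and $k=|A|$. As $k$ has law $\Bin(N,p)$, Chebyshev's inequality shows
that
\begin{equation}\label{k}
|k-\log N|\le\log(N)^{2/3}
\end{equation}
with high probability. In Section 3 and in the proofs of Section 4 we therefore
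fix $\xi^1$ subject to \eqref{k}, and $\P$ refers to the other patterns. All
terms $o(1)$ are uniform in this choice of $\xi^1$ and in the neuron $i$, so the
conclusions can be averaged over $\xi^1$.

Throughout we write
\[
\lambda=\frac\alpha2\log N,\qquad x_0=1+\frac\gamma\alpha,\qquad
h(x)=x\log x-x+1,\qquad I(x)=\frac\alpha2\,h(x).
\]
The function $I$ is continuous on $(0,\infty)$, positive except for $I(1)=0$, and
increases to infinity on $[1,\infty)$.

\section{The BEG Dynamics as a Majority Vote}

We start with a standard estimate, whose proof is included for completeness.

\begin{lemma}\label{bin}
Let $B$ have law $\Bin(n,r)$, where $n$, $r$ and a number $\nu$ depend on $N$ in
such a way that $r\to0$, $\nu\to\infty$ and $nr/\nu\to1$. Then, for fixed
$0<y<1<x$,
\[
\P(B\le y\nu)\le e^{-(h(y)+o(1))\nu}
\qquad\text{and}\qquad
\P(B\ge x\nu)=e^{-(h(x)+o(1))\nu}.
\]
\end{lemma}

\begin{proof}
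For fixed $z>0$, Markov's inequality gives
\[
\P(z^B\ge z^{z\nu})\le z^{-z\nu}\big(1+r(z-1)\big)^n
\le e^{-\nu z\log z+nr(z-1)}=e^{-(h(z)+o(1))\nu}.
\]
The choices $z=y$ and $z=x$ yield the two upper bounds. For the lower bound let
$m=\lceil x\nu\rceil$, which is $o(n)$. By Stirling's formula,
\[
\P(B=m)\ge\frac{((n-m)r)^m}{m!}\,(1-r)^n
=\Big(\frac ex\Big)^{x\nu}e^{-\nu+o(\nu)}=e^{-(h(x)+o(1))\nu}.\qedhere
\]
\end{proof}

Since the lemma holds along every admissible sequence, its error terms are
uniform over all $n$ with $|nr/\nu-1|\le\delta_N$, for any given $\delta_N\to0$.

Let $U_i=\sum_{\mu=1}^M|\xi_i^\mu|$ be the number of patterns in which $i$ is
active. Then $U_i-|\xi_i^1|$ has law $\Bin(M-1,p)$. Lemma \ref{bin} with
$\nu=\alpha/p$ shows that, for each $\varepsilon>0$, the probability of
$|pU_i-\alpha|>\varepsilon$ is exponentially small in $N/\log N$. Hence, if
$\varepsilon_N\to0$ slowly enough, the event
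\[
G=\{|pU_i-\alpha|\le\varepsilon_N\text{ for all }i\le N\}
\]
has high probability.

Now fix a neuron $i$ and a sign $s=\pm1$. We say that a pair $(\mu,j)$ with
$1\le\mu\le M$ and $j\in A\setminus\{i\}$ \emph{votes for $s$ at $i$} if
\[
\xi_i^\mu\xi_j^\mu\xi_j^1=s.
\]
Let $V_i^s$ be the number of these pairs, and $V_i=\max(V_i^+,V_i^-)$. The next
lemma says that a neuron follows the majority if that majority reaches a quorum
of about $x_0\lambda$ votes, and is set to $0$ otherwise.

\begin{lemma}\label{vote}
Fix $x>0$. For large $N$, the following holds on $G$ for all $i$.
\begin{enumerate}
\item[(a)] If $x<x_0$ and $V_i\le x\lambda$, then $T_i(\xi^1)=0$.
\item[(b)] If $x>x_0$ and $V_i\ge x\lambda$, then
$T_i(\xi^1)=\sgn(V_i^+-V_i^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition $S_i(\xi^1)=V_i^+-V_i^-$. Multiplying out the products in $K_{ij}$
gives
\[
\theta_i(\xi^1)=\frac{V_i^++V_i^--c_i}{(1-p)^2},\qquad
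c_i=\sum_{j\in A\setminus\{i\}}\big(pU_i+pU_j-Mp^2\big).
\]
On $G$ each summand of $c_i$ is $\alpha+o(1)$, so $c_i=(2+o(1))\lambda$ by
\eqref{k}. The identity $|a-b|+a+b=2\max(a,b)$ now yields
\[
2V_i-\frac{c_i}{(1-p)^2}\;\le\;|S_i(\xi^1)|+\theta_i(\xi^1)\;\le\;
\frac{2V_i-c_i}{(1-p)^2}.
\]
The middle term is thus at most $2(x-1+o(1))\lambda$ in case (a), and at least
$2(x-1+o(1))\lambda$ in case (b). The threshold in \eqref{dyn} is
$\gamma\log N=2(x_0-1)\lambda$, and both claims follow.
\end{proof}

If $i$ is active in $\xi^1$, the pairs $(1,j)$ give $k-1$ votes to $\xi_i^1$.
Otherwise they do not vote. So, if $X_i^s$ denotes the number of votes for $s$ at
$i$ with $\mu\ge2$,
\begin{equation}\label{signal}
V_i^s=X_i^s+(k-1)\mathbf 1_{\{\xi_i^1=s\}},\qquad\text{where }
k-1=\Big(\frac2\alpha+o(1)\Big)\lambda .
\end{equation}

\begin{lemma}\label{noise}
For fixed $0<y<1<x$, every neuron $i$ and $s=\pm1$,
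\begin{align}
\P\big(G\cap\{X_i^s\ge x\lambda\}\big)&\le N^{-I(x)+o(1)},\label{up}\\
\P\big(G\cap\{X_i^s\le y\lambda\}\big)&\le N^{-I(y)+o(1)},\label{low}\\
\P\big(G\cap\{X_i^++X_i^-\ge2x\lambda\}\big)&\le N^{-2I(x)+o(1)}.\label{sum}
\end{align}
\end{lemma}

\begin{proof}
Condition on $(\xi_i^\mu)_{\mu\ge2}$. We may assume
$|pU_i-\alpha|\le\varepsilon_N$, since otherwise $G$ fails. The number of pairs
$(\mu,j)$ with $\mu\ge2$, $\xi_i^\mu\ne0$ and $j\in A\setminus\{i\}$ is then
\[
n=(U_i-|\xi_i^1|)\,|A\setminus\{i\}|=(2+o(1))\lambda/p .
\]
For each of them, $\xi_i^\mu\xi_j^\mu\xi_j^1$ is a known sign times $\xi_j^\mu$,
and these spins are independent of each other and of the conditioning. Hence
$X_i^s$ has conditional law $\Bin(n,p/2)$, and $X_i^++X_i^-$ has conditional law
$\Bin(n,p)$. Apply Lemma \ref{bin} with $\nu=\lambda$ and $\nu=2\lambda$,
respectively, and note that $e^{-h(x)\lambda}=N^{-I(x)}$.
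\end{proof}

\section{The Storage Capacity of the BEG Model}

We can now prove the theorem of Heusel and L\"owe.

\begin{theorem}[{\cite[Theorem 4.1]{HL}}]\label{main}
For $\gamma>0$ let $x_\gamma^*$ be the unique zero in $(1,\infty)$ of
\[
g_\gamma(x)=x\Big(1+\frac2\gamma-\log x\Big)-1-\frac2\gamma .
\]
Then, for every fixed $\mu$, the dynamics \eqref{dyn} satisfies
\[
\lim_{N\to\infty}\P\big(\exists i\le N:T_i(\xi^\mu)\ne\xi_i^\mu\big)=
\begin{cases}
0&\text{if $\gamma<2$ and }\alpha<\gamma/(x_\gamma^*-1),\\
1&\text{if }\alpha>\gamma/(x_\gamma^*-1).
\end{cases}
\]
\end{theorem}

\begin{proof}
The function $g_\gamma(x)=\frac2\gamma(x-1)-h(x)$ is strictly concave, has
$g_\gamma(1)=0<g_\gamma'(1)$, and tends to $-\infty$. So $x_\gamma^*$ is well
defined, and $g_\gamma$ is positive on $(1,x_\gamma^*)$ and negative on
$(x_\gamma^*,\infty)$. Since $g_\gamma(x_0)=\frac2\alpha(1-I(x_0))$, we obtain
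\begin{equation}\label{equiv}
\alpha<\frac\gamma{x_\gamma^*-1}\iff x_0>x_\gamma^*\iff I(x_0)>1,
\end{equation}
and the same with all three inequalities reversed.

\medskip
\emph{Stability.} Let $\gamma<2$ and $I(x_0)>1$. Choose $x\in(1,x_0)$ with
$I(x)>1$. As $\gamma<2$, we can also choose $y\in(0,1)$ and $x'$ with
$x_0<x'<y+2/\alpha$. By \eqref{up} and \eqref{low}, outside an event of
probability at most
\[
\P(G^c)+2N\cdot N^{-I(x)+o(1)}+k\,N^{-I(y)+o(1)}\longrightarrow0,
\]
the event $G$ occurs, all $X_i^s$ are smaller than $x\lambda$, and
$X_i^s>y\lambda$ whenever $\xi_i^1=s$. By \eqref{signal} we then have, for large
$N$,
\[
V_i^s<x\lambda\quad\text{if }s\ne\xi_i^1,\qquad\quad
V_i^s>x'\lambda\quad\text{if }s=\xi_i^1 .
\]
Lemma \ref{vote} gives $T_i(\xi^1)=\xi_i^1$, by part (a) for $i\notin A$ and by
part (b) for $i\in A$.

\medskip
\emph{Sharpness.} Let $I(x_0)<1$, and choose $x>x_0$ with $\frac12<I(x)<1$. Put
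\[
\mathcal F=\sigma(\xi_j^\mu:\mu\ge2,\ j\in A),\qquad
R=\{\mu\ge2:\xi_j^\mu\ne0\text{ for some }j\in A\}.
\]
The size of $R$ has law $\Bin(M-1,1-(1-p)^k)$, with mean
$(1+o(1))Mkp=(\alpha+o(1))N$. Let $H\in\mathcal F$ be the event that $|R|$ is
within $N^{2/3}$ of this mean. By Chebyshev's inequality, $\P(H)\to1$.

For $\mu\in R$ let $j(\mu)$ be the smallest $j\in A$ with $\xi_j^\mu\ne0$. For
$i\notin A$ let $Y_i$ be the number of $\mu\in R$ such that $(\mu,j(\mu))$ votes
for $+1$ at $i$. Clearly $Y_i\le V_i^+$. Given $\mathcal F$, the product
$\xi_i^\mu\xi_{j(\mu)}^\mu\xi_{j(\mu)}^1$ is a known sign times $\xi_i^\mu$. The
$Y_i$, $i\notin A$, are therefore conditionally independent with law
$\Bin(|R|,p/2)$. On $H$ their conditional mean is $(1+o(1))\lambda$, so that
Lemma \ref{bin} and $I(x)<1$ give
\[
\P\big(Y_i<x\lambda\text{ for all }i\notin A\,\big|\,\mathcal F\big)
=\big(1-N^{-I(x)+o(1)}\big)^{N-k}\longrightarrow0 .
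\]
Thus, with high probability, some $i\notin A$ has $V_i^+\ge x\lambda$.

Since $2I(x)>1$, \eqref{sum} and a union bound show that, with high probability,
$G$ occurs and $V_i^++V_i^-<2x\lambda$ for all $i\notin A$. The neuron just found
then has $V_i^-<x\lambda\le V_i^+$, and Lemma \ref{vote}(b) gives
$T_i(\xi^1)=1\ne0=\xi_i^1$.
\end{proof}

The same lemmas give the two other instability results of \cite{HL}. The case
$\gamma>2$ below is their Proposition 4.2. The case $\gamma=0$ is the model
without threshold, for which their Theorem 3.1 states that the probability of
instability stays bounded away from zero.

\begin{proposition}
If $\gamma=0$ or $\gamma>2$, then for every $\alpha>0$ and every fixed $\mu$, the
pattern $\xi^\mu$ is unstable with high probability.
\end{proposition}

\begin{proof}
For $\gamma=0$ we have $I(x_0)=I(1)=0<1$, and the proof of sharpness applies
unchanged. For $\gamma>2$ choose $x>1$ and $x'$ with $x+2/\alpha<x'<x_0$. We have
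$2kN^{-I(x)+o(1)}\to0$. So by \eqref{up} and \eqref{signal}, with high
probability $G$ occurs and $V_i\le x'\lambda$ for all $i\in A$. By Lemma
\ref{vote}(a), every active neuron is then set to $0$.
\end{proof}

\begin{rem}
The quantity $I(x_0)=\frac\alpha2h(1+\gamma/\alpha)$ is continuous and increasing
in $\gamma$. By \eqref{equiv}, the stability condition of Theorem \ref{main} can
therefore be met by some $\gamma\in(0,2)$ exactly when
$\alpha<2/(x_2^*-1)\approx0.51$. This is the optimal capacity found in \cite{HL}.
\end{rem}

\end{document}
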